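# Can a Game Be Vaccinated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium is *immune* if a few faulty players cannot hurt the others, and *envy-proof* if they cannot gain relative to the others. Approximate equilibria of this kind are known to exist in large games that are anonymous or in which each player has little influence. We replace these assumptions by a bound on information.

Consider any finite game, with utilities in $[0,1]$, whose players affect each other only through a common outcome of $b$ bits. The rule that determines the outcome is arbitrary. We show that the game has an $\epsilon$-correlated equilibrium that is, up to $\epsilon$, immune, envy-proof and resilient against every coalition of at most $t$ players outside a suitable set of $O(bt^2/\epsilon^3)$ trusted players. The mediator secretly stages attacks of its own, which hide a real one.

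For fixed $\epsilon\le1/8$, the order $bt^2$ is optimal in the worst case, and without correlation exponentially many trusted players can be necessary. With nobody trusted, the worst-case number of faults that a mediator can tolerate among $m$ players is $\Theta(\sqrt{m/b})$ in games with a transitive symmetry. In anonymous games with a fixed number of actions it is $\Theta(m^{2/3})$, compared with $\Theta(\sqrt m)$ for independent play.

## 1 Introduction

In a large population, some players will not behave as their utilities predict. They may be broken, malicious, or willing to pay to see a rival lose. We would like an equilibrium in which the remaining players need not care.

Gradwohl and Reingold [GR14] found such equilibria in games where each player has little influence, and in anonymous games, where $\Theta(\sqrt m)$ of the $m$ players may be faulty. Yu [Yu17] introduced envy-proofness and established it in the same classes. That paper also showed that immune or envy-proof Nash equilibria need not exist, and left further multiplayer questions open.

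Outside these classes there is an obvious obstacle: a dictator can always hurt the others. So some players must be trusted not to fail, and the question is how many.

**Definition 1.1 (Robustness outside a trusted set).** Let $\mathbf a$ be a random action profile whose coordinates a mediator recommends privately to the players. A *deviation* of a coalition $S$ is a map $\phi$ from its recommendations to its joint actions. Write
$$\triangle_\phi u_j=u_j(\phi(\mathbf a_S):\mathbf a_{-S})-u_j(\mathbf a)$$
for the change in player $j$'s expected utility. Given a set $J$ of players, we say that, *outside $J$*, the profile is

- *$(\epsilon,t)$-immune* if $\triangle_\phi u_j\ge-\epsilon$,
- *$(\epsilon,t)$-coalitional* if $\triangle_\phi u_i\le\epsilon$,
- *$(\epsilon,t)$-coalitional envy-proof* if $\triangle_\phi u_i\le\triangle_\phi u_j+\epsilon$,

in each case for all $S$ disjoint from $J$ with $|S|\le t$, all $\phi$, all $i\in S$ and all $j\notin S$. It is *$(\epsilon,t)$-robust outside $J$* if all three hold. We omit $J$ when it is empty.

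For example, take a majority election with an evenly split electorate. Under sincere voting, a handful of faulty voters can decide the result. Now let a mediator secretly ask a few random voters to switch, so that the margin is spread over a range of about $t/\epsilon$. Each voter is rarely asked, and $t$ further switches rarely matter. The mediator has protected the election with a small dose of the attack itself.

Our main result is that such a dose exists for every outcome rule, with no need for symmetry, monotonicity or continuity. Call a game a *$b$-bit game* if each utility lies in $[0,1]$ and depends only on the player's own action and a common outcome carrying at most $b$ bits. After a warm-up in Section 4, we show in Section 5 that every $b$-bit game has an $\epsilon$-correlated equilibrium that is $(\epsilon,t)$-robust outside some set of $O(bt^2/\epsilon^3)$ players. This bound depends on neither the number of players nor the number of actions.

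In Section 6 we show that $\Omega(bt^2)$ trusted players can be necessary, and that independent play can require exponentially many. Section 7 gives three settings in which nobody has to be trusted: random faults, transitive games and anonymous games.

| Setting | Independent play | With a mediator |
|---|---|---|
| $b$-bit games: trusted players needed against $t$ faults | $2^{\Omega(t)}$ | $\Theta(bt^2)$ |
| Transitive $b$-bit games, nobody trusted: faults tolerated | $O(\log m)$ | $\Theta(\sqrt{m/b})$ |
| Anonymous games with a fixed number of actions, nobody trusted: faults tolerated | $\Theta(\sqrt m)$, attained in [GR14] | $\Theta(m^{2/3})$ |

*Table 1: Worst-case bounds for fixed $\epsilon\le1/8$. The impossibility results hold for the parameters specified in Theorems 3, 4, 6 and 7.*

## 2 Related Works and Discussion

### 2.1 Faulty and Influential Players

**Fault Tolerance.** The closest works are [GR14] and [Yu17], whose notions Definition 1.1 extends to correlated play and trusted sets. Besides the two classes above, [GR14] obtains some resilience in general large games. Theorem 4 shows that immunity is largely out of reach there under independent play. Kalai [Kal04] and Vasal and Berry [VB20] study other forms of robustness under anonymity assumptions. Peretz et al. [PSS20] determine the influence of one player in an anonymous game with independent trembles, which is of order $m^{-1/2}$. Theorem 7 does better by correlating the trembles.

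**Mediators.** Abraham et al. [ADGH06] combine immunity with resilience to coalitions, and show when cheap talk can replace a robust mediator. Their results start from a robust mediated equilibrium, and robust equilibria need not exist [Hal08]. We address approximate existence. Kearns et al. [KPRRU15] construct mediators for games in which individual influence is assumed to be small.

**Pivotal Players.** The principle that few independent players can be pivotal goes back to Fudenberg et al. [FLP98] and Al-Najjar and Smorodinsky [AS00]. Sugaya and Wolitzky [SW] relate incentives in large repeated games to channel capacity. The entropy inequality in our Claim 1 is standard, and is used in a similar spirit in [Raz98, SV10]. On its own it controls only deviations drawn from the distribution being played. To control all deviations, we choose that distribution by a fixed point, which resembles the optimality condition for channel capacity [Kem74].

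**Shared Memory.** Our main lower bound borrows projective planes from quorum systems [Mae85] and tournaments from bounded time-stamps [IL93]. Trusted players act as defective memory cells [KT74], except that our writer cannot read the memory.

### 2.2 Scope of the Results

Moves are simultaneous, and a coalition sees only its own recommendations. This differs from collective coin flipping [KKL88], where it also sees the honest moves. All errors are measured ex ante, so a rarely issued recommendation may be far from a best response. The trusted set is produced by the construction and depends on the game, $t$ and $\epsilon$.

As in [Yu17], our subject is stability rather than welfare. If a small coalition can force an outcome that everyone dislikes, an immune profile may have to produce that outcome already.

## 3 Definition

A game has players $[m]$, finite action sets $A_i$ and utilities $u_i:\prod_jA_j\to[0,1]$. Bold letters are random variables, and $u_i(\mathbf a)$ denotes an expectation. We write $A_S=\prod_{i\in S}A_i$. The profile $(z:a_{-S})$ is $a$ with the actions of $S$ replaced by $z\in A_S$. Two random variables are *$\eta$-close* if their laws have total variation distance at most $\eta$.

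**Definition 3.1 (Equilibrium).** A random profile $\mathbf a$ is an *$\epsilon$-correlated equilibrium* if $\triangle_\phi u_i\le\epsilon$ for every player $i$, trusted or not, and every deviation $\phi$ of $\{i\}$. It is an *$\epsilon$-Nash equilibrium* if, in addition, its coordinates are independent.

**Definition 3.2 ($b$-bit Game).** For $b\ge1$, a game is a *$b$-bit game* if there are a finite set $O$, a possibly randomized rule $g$ from profiles to $O$, and functions $v_i:A_i\times O\to[0,1]$ such that
$$u_i(a)=E[v_i(a_i,g(a))]$$
and the mutual information $I(\mathbf a;g(\mathbf a))$ is at most $b$ bits for every random profile $\mathbf a$.

The last condition holds whenever $|O|\le2^b$. Thus an election among $q$ candidates has $b=\log_2q$ under any voting rule, and a first-price auction with finitely many bids has $b=\log_2m$.

**Definition 3.3 (Anonymous and Transitive Games).** Suppose all players have the same action set. The game is *anonymous* if each $u_i(a)$ depends only on $a_i$ and the histogram of $a$. It is *transitive* if some group $\Gamma$ acts transitively on the players with $u_{\pi(i)}(\pi a)=u_i(a)$ for all $\pi\in\Gamma$, where $(\pi a)_{\pi(i)}=a_i$.

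## 4 Warm-up for Correlated Robustness

In our constructions the players draw intended actions $\mathbf y$, and the mediator overrides a few of them to obtain $\mathbf a$. The next lemma says what the overriding must achieve.

Define the *power* of a nonempty coalition $S$ by
$$\operatorname{pow}(S)=\max_{\phi,\ i\in S}\triangle_\phi u_i+\max_{\phi,\ j\notin S}|\triangle_\phi u_j|,$$
where an empty maximum is $0$. Both terms are nonnegative, so $\operatorname{pow}(S)\le\epsilon$ gives all three inequalities of Definition 1.1.

**Lemma 1.** *Let $\mathbf y,\mathbf a$ be jointly distributed profiles in a game with outcome rule $g$. Suppose that*

*(a) for every $i$, $\Pr[\mathbf a_i\ne\mathbf y_i]\le\eta$, and $\mathbf y_i$ is independent of $\mathbf a_{-i}$ and is a mixed best response to it.*

*Then $\mathbf a$ is a $2\eta$-correlated equilibrium. Suppose also that a coalition $S$ satisfies*

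*(b) $\mathbf a$ is $\eta$-close to $(\tilde{\mathbf a}_S:\mathbf a_{-S})$ for some $\tilde{\mathbf a}_S$ independent of $\mathbf a_{-S}$;*

*(c) for all $z,z'\in A_S$, the pairs $(\mathbf y,g(z:\mathbf a_{-S}))$ and $(\mathbf y,g(z':\mathbf a_{-S}))$ are $\sigma$-close.*

*Then $\operatorname{pow}(S)\le7\eta+2\sigma$.*

*Proof.* By (a), every unilateral deviation satisfies
$$u_i(\phi(\mathbf a_i):\mathbf a_{-i})\le u_i(\phi(\mathbf y_i):\mathbf a_{-i})+\eta\le u_i(\mathbf y_i:\mathbf a_{-i})+\eta\le u_i(\mathbf a)+2\eta.$$

Put $U_j(z)=u_j(z:\mathbf a_{-S})$. By (b), the utility of any player $j$ under any deviation of $S$, including the identity, is within $\eta$ of an average of the numbers $U_j(z)$.

Let $j\notin S$. Then $U_j(z)$ is within $\eta$ of $E[v_j(\mathbf y_j,g(z:\mathbf a_{-S}))]$. So (c) gives $|U_j(z)-U_j(z')|\le2\eta+\sigma$, and hence $|\triangle_\phi u_j|\le4\eta+\sigma$.

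Let $i\in S$. By (c), $|U_i(z)-U_i(z')|\le\sigma$ whenever $z'_i=z_i$. By (b), $u_i(z_i:\mathbf a_{-i})$ is within $\eta$ of an average of $U_i(z')$ over such $z'$. Therefore
$$U_i(z)\le u_i(z_i:\mathbf a_{-i})+\eta+\sigma\le u_i(\mathbf y_i:\mathbf a_{-i})+\eta+\sigma\le u_i(\mathbf a)+2\eta+\sigma,$$
and $\triangle_\phi u_i\le3\eta+\sigma$. Adding the two bounds finishes the proof. ∎

## 5 On Existence

How many trusted players suffice for an arbitrary outcome rule?

**Theorem 1.** *Let $t\ge1$ be an integer and $\epsilon\in(0,1)$. Every $b$-bit game has a set $J$ of at most $(15/\epsilon)^3\,bt^2$ players and an $\epsilon$-correlated equilibrium that is $(\epsilon,t)$-robust outside $J$. The equilibrium is obtained from independent play by overriding at most $(15/\epsilon)^2\,bt$ actions.*

With a slightly larger trusted set, the mediator need not speak to anyone outside it.

**Corollary 2.** *If every player has at most $d$ actions, the first conclusion of Theorem 1 also holds with $|J|=O(bt^2\log(2md)/\epsilon^4)$ and with each player outside $J$ mixing independently of all other players.*

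The idea is to stage many independent attacks. The outcome carries only $b$ bits, so it says almost nothing about a typical one of them. We arrange that the staged attacks are the most noticeable ones, subject to a cap on how often each player is used. An attack that avoids the players at the cap is then no more noticeable than a staged attack. The players at the cap form $J$.

### 5.1 Proof of Theorem 1

Set
$$\eta=\epsilon/15,\qquad K=\lfloor b/\eta^2\rfloor,\qquad\kappa=\frac{\eta}{Kt}.$$
An *attack* is a pair $\alpha=(S,z)$ with $|S|\le t$ and $z\in A_S$. It *touches* the players in $S$, and $S$ may be empty. Let $M$ be the set of distributions over attacks that touch each player with probability at most $\kappa$. It is nonempty, compact and convex.

For a profile $y$, define $y[\alpha_1,\dots,\alpha_k]$ as follows. A player touched by exactly one entry of the list plays as that attack prescribes. Every other player $i$ plays $y_i$. This rule is symmetric in the attacks.

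Given mixed strategies $x=(x_1,\dots,x_m)$ and $\mu\in M$, draw $\mathbf y_i\sim x_i$ and $\boldsymbol\alpha_0,\dots,\boldsymbol\alpha_K\sim\mu$, all independently. Define
$$\mathbf a=\mathbf y[\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_K],\qquad
\mathbf o=g(\mathbf y[\boldsymbol\alpha_0,\dots,\boldsymbol\alpha_K]),\qquad
\mathbf o^\alpha=g(\mathbf y[\alpha,\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_K]).$$
Let $D(\alpha)$ be the total variation distance between $(\mathbf y,\mathbf o^\alpha)$ and $(\mathbf y,\mathbf o)$. It is defined for every attack, in the support of $\mu$ or not, and it is continuous in $(x,\mu)$.

**Claim 1.** *For every $(x,\mu)$, we have $E_{\alpha\sim\mu}D(\alpha)\le\eta$.*

*Proof.* Given $\mathbf y$, the attacks are independent, and they affect $\mathbf o$ only through the profile. Hence
$$\sum_{k=0}^KI(\boldsymbol\alpha_k;\mathbf o\mid\mathbf y)\le I(\boldsymbol\alpha_0,\dots,\boldsymbol\alpha_K;\mathbf o\mid\mathbf y)\le b.$$
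The summands are equal by symmetry, and $\boldsymbol\alpha_0$ is independent of $\mathbf y$. So $I(\boldsymbol\alpha_0;\mathbf y,\mathbf o)\le b/(K+1)\le\eta^2$. This mutual information is the $\mu$-average of the relative entropy of $(\mathbf y,\mathbf o^\alpha)$ with respect to $(\mathbf y,\mathbf o)$. The inequalities of Pinsker and Jensen give the claim. ∎

**The fixed point.** Map $(x,\mu)$ to the set of pairs $(x',\mu')$ such that each $x'_i$ is a best response to $\mathbf a_{-i}$, and $\mu'$ maximizes $E_{\alpha\sim\nu}D(\alpha)$ over $\nu\in M$. Here $\mathbf a$ and $D$ are computed from $(x,\mu)$. The objectives are linear in $(x',\mu')$ and continuous in $(x,\mu)$. Thus the correspondence has nonempty convex values and a closed graph, and Kakutani's theorem gives a fixed point. Fix one. By Claim 1,
$$E_{\alpha\sim\nu}D(\alpha)\le E_{\alpha\sim\mu}D(\alpha)\le\eta\qquad\text{for all }\nu\in M.\tag{1}$$

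**The trusted set.** Let $J$ consist of the players whom $\mu$ touches with probability exactly $\kappa$. The touching probabilities sum to at most $t$, so
$$|J|\le t/\kappa\le bt^2/\eta^3.$$
If $\alpha$ touches nobody in $J$, then mixing $\mu$ with a small enough point mass at $\alpha$ gives a member of $M$. The first inequality of (1) then yields
$$D(\alpha)\le E_{\alpha'\sim\mu}D(\alpha')\le\eta.\tag{2}$$

**Robustness.** We check the conditions of Lemma 1. Each player is touched by $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_K$ with probability at most $K\kappa\le\eta$. Also, $\mathbf a_{-i}$ is a function of $\mathbf y_{-i}$ and these attacks. Together with the fixed-point property, this gives (a).

Let $1\le|S|\le t$. With probability at least $1-Kt\kappa=1-\eta$, none of $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_K$ touches $S$. On this event,
$$\mathbf a=(\mathbf y_S:\mathbf a_{-S})\qquad\text{and}\qquad(z:\mathbf a_{-S})=\mathbf y[(S,z),\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_K]\quad\text{for all }z.$$
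Since $\mathbf y_S$ is independent of $\mathbf a_{-S}$, the first identity gives (b). The second shows that $(\mathbf y,g(z:\mathbf a_{-S}))$ is $(\eta+D(S,z))$-close to $(\mathbf y,\mathbf o)$. So (c) holds with $\sigma=2\eta+2\max_zD(S,z)$.

By Lemma 1, $\mathbf a$ is a $2\eta$-correlated equilibrium, and
$$\operatorname{pow}(S)\le11\eta+4\max_zD(S,z).\tag{3}$$
If $S$ avoids $J$, then (2) bounds this by $15\eta=\epsilon$. At most $Kt$ actions are overridden. ∎

### 5.2 Proof of Corollary 2

We sample, as in Lipton et al. [LMM03]. For every attack $(S,z)$, consider the $m$ utilities $u_j(z:\mathbf a_{-S})$ and the probability that $S$ is touched. These are at most $(m+1)(md+1)^t$ numbers, each the mean of a $[0,1]$-valued function of the tuple $(\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_K)$. By Hoeffding's inequality and a union bound, some list of $L=O(t\log(2md)/\eta^2)$ tuples reproduces all these means within $\eta$.

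Let the mediator use a uniformly random tuple from this list. The effect of each constant deviation changes by at most $2\eta$. Each coalition of size at most $t$ is now touched with probability at most $2\eta$, so the effect of any of its deviations is within $2\eta$ of an average over constant deviations. Hence each previous bound on a gain or loss grows by at most $4\eta$, and the conclusions hold with $2\epsilon$.

Add to $J$ the at most $LKt$ players touched by the list, and run the argument with $\epsilon/2$. ∎

## 6 On Non-Existence

One might hope that $O(bt)$ trusted players suffice, since only that many actions are overridden for fixed $\epsilon$. In fact the second factor of $t$ is necessary, even if we drop the equilibrium requirement.

**Theorem 3.** *There is a constant $c>0$ with the following property. For all sufficiently large $t$ and all integers $b\ge1$ and $m\ge bt^2$, some $m$-player $b$-bit game with two actions has no random profile that is $(1/3,t)$-immune, or $(1/3,t)$-coalitional envy-proof, outside any set of at most $c\,bt^2$ players.*

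The proof uses a Boolean function whose value a small coalition can set without seeing the other inputs, wherever the trusted players are.

**Lemma 2.** *There are constants $C\ge2$ and $\delta>0$ such that, for every sufficiently large prime $p$, there are $n\le Cp^2$ and $f:\{0,1\}^n\to\{0,1\}$ with the following property. For every $J\subseteq[n]$ with $|J|\le\delta p^2$, every random string $\mathbf w\in\{0,1\}^n$ and every bit $\beta$, there are $S\subseteq[n]\setminus J$ with $|S|\le Cp$ and $z\in\{0,1\}^S$ such that*
$$\Pr[f(z:\mathbf w_{-S})=\beta]\ge0.9.$$

We defer its proof to Section 6.1.

*Proof of Theorem 3.* Choose a prime $p$ between $t/(4C)$ and $t/C$. Form $b$ disjoint blocks of $n$ players, and let the outcome list the value of $f$ on each block. Give each block two spectators, outside all blocks, with utilities $f$ and $1-f$. All other utilities are $0$. This needs $b(n+2)\le bt^2$ players.

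If $|J|\le\delta bp^2$, some block has at most $\delta p^2$ trusted players. Under any random profile, one of its spectators expects at least $1/2$. By Lemma 2, at most $t$ untrusted members of the block can reduce this to at most $0.1$, while their own utilities stay $0$. This violates both properties. ∎

Is the mediator necessary? Without it, the trusted set may have to be exponential in $t$.

**Theorem 4.** *Let $m$ be a multiple of $2t$, with $t\ge4\ln m$. Some transitive $m$-player $1$-bit game with two actions has no $1/8$-Nash equilibrium that is $(1/8,t)$-immune outside any set of at most $m/2$ players.*

*Proof.* Split the players into groups of size $2t$. Let $g=1$ if at least $t$ members of some group play $1$, and $g=0$ otherwise. Set
$$u_i(a)=\tfrac12(1-a_i)+\tfrac12(1-g(a)).$$
Switching from $1$ to $0$ gains at least $1/2$. So in a $1/8$-Nash equilibrium, everyone plays $1$ with probability at most $1/4$. By Hoeffding's inequality, each group reaches its threshold with probability at most $e^{-t/4}\le1/m$. Hence $\Pr[g=1]\le1/2$.

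Some group has $t$ untrusted members. By playing $1$ they force $g=1$, and every other player loses at least $1/4$. ∎

### 6.1 Proof of Lemma 2

View the $n$ bits as a memory. We construct a randomized *reader*, who sees the memory but not $J$. We also construct a randomized *writer*, who knows $J$ and $\beta$ but not the memory, and who overwrites $O(p)$ bits outside $J$. For every initial content, the reader will output $\beta$ after the write with probability at least $0.95$.

This suffices. Let $f$ be the reader's more likely output. Whenever $f\ne\beta$ the reader errs with probability at least $1/2$, so $f\ne\beta$ has probability at most $0.1$. Now average over $\mathbf w$ and fix the writer's coins.

**The memory.** Fix a large constant $k_0$ and an integer $h$ with $\lambda=2^{-h}\le k_0^{-2}$. Set
$$\delta=\lambda/k_0,\qquad s=\lfloor\lambda p\rfloor,\qquad L=\lfloor p/k_0\rfloor.$$
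The constants hidden in the probability estimates below do not depend on $k_0$ or $h$.

Take the projective plane of order $p$, with $N=p^2+p+1$ points and $N$ lines. A uniformly random line contains a given point with probability $(p+1)/N\le1/p$. It contains two given points with probability $1/N\le((p+1)/N)^2$, so these incidences are negatively correlated.

Each point has a *cell* of $h$ bits, which stores one of $2^h$ colors. A *ticket* consists of a line $\ell$, a set $F$ of exactly $s$ *claimed* points on $\ell$, a coloring $\chi$ of the points of $\ell$, and a bit. There are $2^{O(hp)}$ tickets. By the Gilbert–Varshamov bound, they can be encoded by a binary code of length $n_0$, with $p\le n_0=O(hp)$, and distance greater than $n_0/4$.

The memory consists of the cells and $L$ *slots* of $n_0$ bits each. Thus $n=O(hp^2)$.

**The reader.** She decodes each slot to a nearest ticket, breaking ties in a fixed way. A slot is a *candidate* if its line occurs in no earlier slot. At a point $P$ of its line, a candidate $u$ has

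- rank 2 if $P\in F_u$;
- rank 1 if $P\notin F_u$ and the cell of $P$ stores $\chi_u(P)$;
- rank 0 otherwise.

One candidate *beats* another if it has strictly higher rank at the point where their lines meet.

While the number $k$ of candidates exceeds $k_0$, the reader holds a round. She picks a uniformly random set of
$$q=\left\lceil\min\left(\sqrt k,\sqrt{p/k}\right)\right\rceil$$
candidates as *judges*. She keeps exactly those non-judges that beat at least $3q/4$ judges. At the end, if some remaining candidate beats all the other remaining ones, she outputs its bit. Otherwise she outputs $0$.

Since $k_0<k\le p/k_0$, every round satisfies
$$\frac qk\le\frac4q,\qquad\frac{qk}p\le\frac4q,\qquad\frac1q\le\frac1{\sqrt k}+\sqrt{\frac kp}.\tag{4}$$

**The writer.** He fixes a slot $r$ with at most $|J|/L\le2\lambda p\le n_0/8$ trusted bits. Let $B$ be the set of points whose cells contain a trusted bit. He draws a uniformly random line $\ell$ and a uniformly random coloring $\chi$ of it.

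If $|\ell\cap B|>s$, he gives up. Since $E|\ell\cap B|\le\delta p$, this has probability at most $\delta/\lambda=1/k_0$. Otherwise he chooses a set $F\subseteq\ell$ of size $s$ containing $\ell\cap B$. He writes the codeword of $(\ell,F,\chi,\beta)$ on the untrusted bits of slot $r$, and writes $\chi(P)$ in the cell of every $P\in\ell\setminus F$. This uses $O(hp)$ bits, none in $J$, and slot $r$ decodes correctly.

Fix the initial content. Call a slot other than $r$ *old* if its line occurs in no earlier slot other than $r$. Except with probability $L/N\le1/k_0$, the line $\ell$ differs from all old lines, and then the candidates are the old slots and $r$. We count giving up and repeating a line as failures.

In the remaining case, let $u$ be old and let $P$ be the point where $\ell$ meets $\ell_u$. Then
$$r\text{ beats }u\text{ unless }P\in F_u\text{ or }\chi_u(P)=\chi(P).\tag{5}$$
Indeed, if neither exception holds, the ranks are $2$ against at most $1$ when $P\in F$, and $1$ against $0$ when $P\notin F$.

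**A rehearsal.** We separate the reader's coins from the writer's. Run the rounds on the old slots and $r$, using the *initial* cells. Treat $r$ as a dummy that neither beats nor is beaten, and that always survives. Abort if $r$ is made a judge, or if more than $0.9k$ candidates survive a round. This rehearsal is independent of $(\ell,\chi)$.

The values of $k$ in its rounds decrease geometrically within $(k_0,p/k_0]$. So by (4), every run satisfies
$$\sum_{\text{rounds}}1/q=O(k_0^{-1/2}).\tag{6}$$

In a given round, $r$ is a judge with probability $q/k\le4/q$. There are at most $k^2/2$ wins in total, so at most $5k/6$ candidates beat more than $0.6k$ others. For any other old candidate, the number of judges it beats is hypergeometric, with mean at most $0.6q$ and variance at most $q/4$. By Chebyshev's inequality it survives with probability at most $12/q$. By Markov's inequality, more than $k/20$ such candidates survive with probability at most $240/q$.

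Since $5k/6+k/20+1\le0.9k$ for $k\ge60$, the round aborts with conditional probability $O(1/q)$. By (6), the rehearsal aborts with probability $O(k_0^{-1/2})$.

**The real run.** Fix a rehearsal that does not abort. Let the real reader use the same judges for as long as the two candidate sets agree. In each round of the rehearsal, consider three bad events for $(\ell,\chi)$.

1. *The line $\ell$ contains the meeting point of a judge and another old candidate of this round.* This has probability at most $qk/p\le4/q$.

2. *More than $q/8$ judges claim a point of $\ell$.* Let $\omega(P)$ count the judges that claim $P$, and put $X=\sum_{P\in\ell}\omega(P)$. Then $E[X]\le qs/p\le q/16$. Two claimed sets share at most one point, so negative correlation gives
$$\operatorname{Var}X\le\frac1p\sum_P\omega(P)^2\le\frac{qs+q^2}p\le2q.$$
The event implies $X>q/8$, which has probability at most $512/q$.

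3. *The first event does not occur, but more than $q/8$ judges agree with $\chi$ where they meet $\ell$.* These meeting points are then distinct. Given $\ell$, the agreements are independent, each with probability $\lambda\le1/16$. By Chebyshev's inequality, the event has probability at most $64/q$.

If the first event does not occur, the write affects no comparison between a judge and an old candidate of the round. If none of the three occurs, then (5) shows that $r$ beats at least $3q/4$ judges. The real round then has the same survivors as the rehearsal. By (6), the two runs agree throughout, except with probability $O(k_0^{-1/2})$.

The rehearsal ends with $r$ and at most $k_0$ old candidates, which do not depend on $(\ell,\chi)$. For each of them, the exceptions in (5) have probability at most $s/p+\lambda\le2\lambda$. So $r$ beats them all, except with probability $2\lambda k_0\le2/k_0$, and then the reader outputs $\beta$.

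The total failure probability is $O(k_0^{-1/2})$, which is at most $0.05$ for large $k_0$. ∎

## 7 Games without Trusted Players

### 7.1 Random Faults and Transitive Games

A trusted set is unnecessary if the faults strike at random, even when the faulty players then coordinate optimally.

**Corollary 5.** *In the equilibrium of Theorem 1, let $\mathbf S$ be a uniformly random set of $t$ players. If $t\le\sqrt{(\epsilon/15)^3m/b}$, then $E[\operatorname{pow}(\mathbf S)]\le\epsilon$.*

*Proof.* Let $z(S)$ maximize $D(S,z)$. Since $t/m\le\eta^3/(bt)\le\kappa$, the law of $(\mathbf S,z(\mathbf S))$ belongs to $M$. Apply (1) and (3). ∎

With symmetry, the same number of faults can be placed adversarially.

**Theorem 6.**

1. *Let $\epsilon\in(0,1)$ and $1\le t<\sqrt{(\epsilon/15)^3m/b}$. Every transitive $m$-player $b$-bit game has an $(\epsilon,t)$-robust $\epsilon$-correlated equilibrium.*
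2. *Let $b$ be even and $m=bw^2$ for an integer $w\ge2$. Some transitive $m$-player $b$-bit game has no $(1/3,2w)$-immune random profile.*

*Proof.* For the first part, replace $g(a)$ by $(\boldsymbol\pi,g(\boldsymbol\pi a))$, with $\boldsymbol\pi$ uniform in $\Gamma$. Let player $i$ value the outcome $(\pi,o)$ at $v_{\pi(i)}(a_i,o)$. The utilities are unchanged, and conditioning on $\boldsymbol\pi$ shows that the new rule also carries at most $b$ bits. Applying a member of $\Gamma$ to the profile now only relabels the outcomes.

Hence, if $x$ and $\mu$ are $\Gamma$-invariant, then so is $D$, and all players have the same best responses. Averaging a maximizer over $\Gamma$ gives an invariant maximizer in $M$. We can therefore apply Kakutani's theorem within the invariant pairs, and (1) still holds for all $\nu\in M$. An invariant $\mu$ touches each player with probability at most $t/m<\kappa$, so $J$ is empty.

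For the second part, form $b$ teams, each a $w\times w$ grid of players with actions $0$ and $1$, and pair the teams as rivals. A team's bit is $1$ exactly when one of its rows plays all ones. Each player receives $(1+\text{own team's bit}-\text{rival team's bit})/2$. This game is transitive.

Under any random profile, the members of some team expect at least $1/2$. If one column of that team plays $0$ and one row of its rival plays $1$, the team's other members receive $0$. ∎

### 7.2 Anonymous Games

Finally we return to the setting of the $\sqrt m$ bounds in [GR14] and [Yu17]. Different players may have different utilities here, so Theorem 6 does not apply. A mediator can nevertheless pass the square-root bound.

**Theorem 7.**

1. *For every $d\ge2$ and $\epsilon\in(0,1)$, there is $c>0$ such that every $m$-player anonymous game with $d$ actions has an $\epsilon$-correlated equilibrium that is $(\epsilon,\lfloor cm^{2/3}\rfloor)$-robust.*
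2. *If $6m^{2/3}\le t\le m-2$, some $m$-player anonymous game with two actions has no random profile that is $(1/3,t)$-immune or $(1/3,t)$-coalitional envy-proof. For independent profiles, this holds whenever $13\sqrt m\le t\le m-2$.*

The exponent comes from polling. From its recommendations, a coalition of size $t$ can estimate the histogram to within about $m/\sqrt t$. It can shift the histogram by $t$. These two scales meet at $t=m^{2/3}$.

### 7.3 Proof of Theorem 7

**Existence.** Let $g$ be the histogram, $\eta=\epsilon/9$ and $t=\lfloor cm^{2/3}\rfloor$. If $t=0$, any Nash equilibrium works. Otherwise $m\ge c^{-3/2}$, so taking $c$ small makes $m$ large.

Put $r=\lceil100t/\eta^2\rceil$. The mediator secretly draws a distribution $\boldsymbol\theta$ over actions from the Dirichlet law with parameters $(r,\dots,r)$. Starting from independent actions $\mathbf y$, it selects each player independently with probability $\eta$, and gives each selected player an independent sample from $\boldsymbol\theta$. Call the result $\mathbf a$.

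Choose the law of $\mathbf y$ to be a Nash equilibrium of the auxiliary finite game in which player $i$ receives $u_i$ after the other players' actions are perturbed in this way. This gives condition (a) of Lemma 1.

For (b), fix $|S|\le t$. Given $\boldsymbol\theta$, all coordinates of $\mathbf a$ are independent. Draw $\tilde{\mathbf a}_S$ afresh, with the uniform distribution in place of $\boldsymbol\theta$. By data processing, the expected relative entropy, in nats, of $\mathbf a_S$ given $\boldsymbol\theta$ with respect to $\tilde{\mathbf a}_S$ is at most
$$t\,E[\mathrm{KL}(\boldsymbol\theta\,\|\,\text{uniform})]\le td\sum_{s=1}^d\operatorname{Var}\boldsymbol\theta_s=\frac{t(d-1)}{dr+1}\le\eta^2.$$
Pinsker's inequality gives (b).

For (c), condition on $\mathbf y$ and on the selected set. Let $n$ be the number of selected players outside $S$. For small $c$, Chebyshev's inequality gives $n\ge\eta m/2\ge dr$, except with probability $\eta/3$. Assume this holds. The outcome $g(z:\mathbf a_{-S})$ is then a fixed translate of the Dirichlet-multinomial histogram $\mathbf H_n$ of these players. Changing $z$ to $z'$ adds at most $t$ vectors of the form $e_s-e_{s'}$, where $e_s$ is a unit vector.

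The Dirichlet-multinomial formula gives
$$\rho(H):=\frac{\Pr[\mathbf H_n+e_s=H]}{\Pr[\mathbf H_{n+1}=H]}=\frac{n+dr}{n+1}\cdot\psi(H_s),\qquad\psi(v)=\frac v{v+r-1}.$$
The first factor is at most $2$. Moreover $0\le\psi\le1$ and $0\le\psi'(v)\le r/v^2$.

Under $\mathbf H_{n+1}$, the coordinate $H_s$ has mean $\bar v=(n+1)/d$ and variance
$$\bar v\left(1-\frac1d\right)\frac{n+1+dr}{1+dr}\le\frac{2\bar v^2}r.$$
In particular $\Pr[H_s<\bar v/2]\le8/r$. Since $E[\rho]=1$, we have $\frac12E|\rho-1|\le E|\rho-\rho_0|$ for every constant $\rho_0$. So the total variation distance between $\mathbf H_n+e_s$ and $\mathbf H_{n+1}$ is at most
$$2E|\psi(H_s)-\psi(\bar v)|\le2\left(\frac{4r}{\bar v^2}\cdot\bar v\sqrt{\frac2r}+\frac8r\right)\le\frac{12d\sqrt r}n+\frac{16}r.$$

A shift by $e_s-e_{s'}$ costs at most twice this amount, so $t$ shifts cost at most
$$\frac{24dt\sqrt r}n+\frac{32t}r\le O\!\left(\frac{d\,t^{3/2}}{\eta^2m}\right)+\frac\eta3\le\frac{2\eta}3$$
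for small $c$. Thus (c) holds with $\sigma=\eta$, and Lemma 1 gives $\operatorname{pow}(S)\le9\eta=\epsilon$.

**Non-existence.** Let the actions be $0$ and $1$. Set $f(a)=1$ if the residue of $\sum_ia_i$ modulo $t$ lies in $[0,t/2)$, and $f(a)=0$ otherwise. Players $1$ and $2$ receive $f$ and $1-f$, and everyone else receives $0$. As in Theorem 3, it suffices to show that $t$ of the other players can force either value of $f$ with probability at least $0.9$. Both ranges of $t$ in the statement imply $t>20$.

Choose a uniformly random $t$-subset $S$ of $\{3,\dots,m\}$. For a fixed profile, let $\bar p$ and $\hat p$ be the fractions of ones in $\{3,\dots,m\}$ and in $S$. Then $E[\hat p]=\bar p$ and $\operatorname{Var}\hat p\le1/(4t)$.

The coalition estimates the number $W$ of ones outside $S$ by $\hat W=(m-2-t)\hat p$. The error satisfies $|W-\hat W|\le2+m|\hat p-\bar p|$. The coalition plays $k$ ones, where $0\le k<t$ is chosen so that $\hat W+k$ is within $1/2$ of a target modulo $t$. The target is $t/4$ to force $f=1$, and $3t/4$ to force $f=0$.

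This succeeds whenever $m|\hat p-\bar p|\le t/8$. By Chebyshev's inequality, it fails with probability at most $16m^2/t^3<0.1$. Averaging over the random profile, some fixed $S$ does at least as well.

For an independent profile, fix any such $S$ and use $\hat W=E[W]$. Since $\operatorname{Var}W\le m/4$, the failure probability is at most $16m/t^2<0.1$. ∎
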